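# A Two-Station Queueing Network with No Computable Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the scheduling of open multiclass queueing networks with Poisson arrivals, exponential service times, fixed Markovian routing, infinite buffers, and discounted linear holding costs. Preemption and idling are allowed. For one station, a static priority rule is known to be optimal. We construct a single network with two stations, rational parameters, and loads less than one, for which no optimal policy is computable. This holds even if optimality is required only from the empty state. Deciding whether a given action is optimal in a given state of this network is equivalent to the complement of the halting problem. Moreover, every optimal policy of this network, used as an oracle, computes an optimal policy of every other such network with rational parameters. The construction uses service rates that are small relative to the discount rate. The results concern exact optimality and do not cover the expected average cost model.

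**Keywords:** Markov Decision Process (MDP), Controlled Queues, Multiclass Queueing Network, Scheduling, Computability.

## 1 Introduction

A basic question in the control of queues is whether their special structure makes an optimal policy easy to compute. For one server there are strong positive answers. Zadorojniy, Even, and Shwartz [18] gave a strongly polynomial algorithm for the controlled $M/M/1$ queue with a finite buffer. For a server with many job classes, feedback, infinite buffers, and linear holding costs, a static priority rule is optimal. This holds in the average cost model [7] and in the discounted cost model [5, 15, 17].

With two servers, the form of an optimal policy is known in special cases [4, 13]. The general results are negative. Papadimitriou and Tsitsiklis [10] proved that the optimal control of closed networks is EXP-complete. Their networks have finitely many states, so an optimal policy can still be computed. Gamarnik [2] proved that stability of constrained random walks is undecidable. Gamarnik and Katz [3] proved the same for multiclass networks under a given priority policy, allowing finite buffers and zero service times. In these two results the dynamics are part of the input, and nothing is optimized. For MDPs with one unbounded counter [1], Piribauer and Baier [11] proved that exact value problems are at least as hard as the Positivity problem for linear recurrences.

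These results do not determine whether a standard open network always has an optimal policy that a computer can execute, even with unlimited time per decision.

**Contribution.** We prove that it does not, already for two stations. The model is defined in Sec. 2.

**Theorem 1** *For every rational discount rate $\alpha>0$ there is an open two-station network with rational parameters, positive holding costs, and load less than one at both stations, such that no policy that minimizes the discounted holding cost from the empty state is computable.*

The network is fixed, so the theorem also rules out algorithms and formulas designed for this network alone. The controller only decides which class to serve, or whether to idle. By the one-station results above, the number of stations cannot be reduced.

The last step of the proof combines exact ties with recursively inseparable sets. This idea was used by Nachbar and Zame [9] for repeated games, where the opponent may be an arbitrary program. The difficulty here is that a network has no component that can be programmed directly. Routing ignores the state, and jobs interact only by competing for servers.

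We overcome this in two steps. First, we let a third-order term of the value function encode a table of rules of the form "serve $k$ if $l$ is present". Every optimal policy follows these rules, and thereby runs a counter machine, as long as a special job called the sentinel has not completed service. Second, we prove that the failed simulations, which cannot be avoided, contribute exactly the same amount to two competing actions. Only a correct halting computation can break the tie.

**Organization.** Sec. 2 defines the model. Sec. 3 presents the rules, and Sec. 4 presents the network. In Sec. 5 we prove that optimal policies follow the rules. In Sec. 6 we analyze the tie. Theorem 1 and its consequences are proved in Sec. 7, and the assumptions are discussed in Sec. 8.

## 2 Background

### 2.1 Definition of the Model

A *network* has finitely many job *classes*, and each class belongs to one single-server *station*. Class $k$ has an external Poisson arrival rate $\lambda_k\ge0$, an exponential service rate $\mu_k>0$, and a holding cost $c_k>0$. After service, a job of class $k$ joins class $l$ with probability $P_{kl}$, and leaves with the remaining probability. The network is *open*, that is, $P^t\to0$. The *load* of a station is the sum of $\gamma_k/\mu_k$ over its classes, where $\gamma=\lambda(I-P)^{-1}$.

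A *state* $x$ lists the number of jobs in each class. We write $x+k$ and $x-k$ for the states obtained by adding and removing a job of class $k$. An *action* assigns to each station either one of its nonempty classes or idleness. A (stationary) *policy* $\pi$ maps states to actions, and it is *computable* if this map is. Its cost from state $x$ is
$$C_x(\pi)\triangleq E^\pi_x\int_0^\infty e^{-\alpha t}\,c\cdot X_t\,dt .$$
A policy is *optimal* if it minimizes this cost from the empty state. By rescaling time, we assume that $\alpha=1$.

### 2.2 Reward Formulation

Let $a\triangleq(I-P)c$. We call $a_k$ the *reward* for completing a service of class $k$. The reward rate $w(u)$ of an action $u$ is the sum of $\mu_ka_k$ over the classes that it serves. Minimizing the cost is equivalent to maximizing $E_x^\pi\int_0^\infty e^{-t}w(u_t)\,dt$ (see Appendix A). Let $V(x)$ denote the maximum.

We use standard facts on uniformization and on discounted MDPs with bounded rewards [12, 14]. Let $\Lambda\triangleq\sum_k(\lambda_k+\mu_k)$, let $L_u$ be the generator under action $u$, and define
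$$T_uf(x)\triangleq\frac{w(u)+\Lambda f(x)+L_uf(x)}{1+\Lambda}.$$
These operators are monotone contractions of modulus $\beta\triangleq\Lambda/(1+\Lambda)$, and $V$ is the unique bounded solution of $V=\max_uT_uV$. An action $u$ is *optimal in $x$* if $T_uV(x)=V(x)$. A policy is optimal if and only if it uses an optimal action in every state that it reaches from the empty state with positive probability.

For a nonempty class $k$, define
$$Q_k(x)\triangleq a_k+\sum_lP_{kl}V(x-k+l)+\Big(1-\sum_lP_{kl}\Big)V(x-k).$$
The optimality equation becomes
$$V(x)=\sum_k\lambda_k\big(V(x+k)-V(x)\big)+\sum_{\text{stations }S}\max\Big\{0,\max_{k\in S:\,x_k>0}\mu_k\big(Q_k(x)-V(x)\big)\Big\}.\tag{1}$$
An action is optimal if and only if it attains the maximum at each station. The term $0$ corresponds to idling.

**Definition 1** *A finite sequence of states is a* forced path *if each of its transitions has positive rate under every optimal action.*

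Every optimal policy reaches, with positive probability, the end of every forced path that starts in the empty state.

### 2.3 Counter Machines

A two-counter machine has finitely many instructions, of three kinds:

- increment counter $i$ and jump;
- if counter $i$ is zero then jump, and otherwise decrement it and jump to a second target;
- halt with output $+$ or $-$.

Let $\varphi_e$ denote the $e$-th partial computable function. By Minsky's theorem [8], there is a two-counter machine that, started with counters $(2^e,0)$, outputs $+$ if $\varphi_e(e)=0$, outputs $-$ if $\varphi_e(e)=1$, and runs forever otherwise. We fix such a machine. For $n\ge1$, let $\mathrm{out}(n)\in\{+,-,\bot\}$ be its output from $(n,0)$, where $\bot$ means that it does not halt.

**Definition 2** *A* separator *is a function $f:\mathbb N\to\{0,1\}$ such that $f(e)=\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$.*

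No separator is computable. Indeed, $1-f=\varphi_e$ would imply $f(e)=1-f(e)$.

## 3 A System of Rules

This section is combinatorial. We simulate the machine by moving one job at a time.

### 3.1 Types and Ranks

Each job has a *type*, and each type has a set of *successors*. The *data types* and their successors are
$$S_i\to I_i\to N_i\to O_i\quad(i=1,2),\qquad S_3\to I_3,\qquad M\to\{M_+,M_-\}.$$
The types $O_1,O_2,I_3,M_+,M_-$ have no successors. The number of jobs of type $N_i$ represents counter $i$. We call $S_1,S_2,S_3,M$ the *sources*, and $I_1,I_2,I_3,O_1,O_2$ the *locks*. Jobs of types $M,M_+,M_-$ are called *messengers*.

There are also finitely many *control types*, each labeled by a command. The commands define a number $r(k,l)\in\{4,5,6,8\}$ for each ordered pair of distinct types. Every value that is not listed below equals $8$.

| Command of $q$ | Values |
|---|---|
| $\mathrm{take}(k_1,k_2)$ | $r(q,l)=4$ for each successor $l$ of $k_1$ or $k_2$; $\ r(k_1,q)=5$; $\ r(k_2,q)=6$ |
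| $\mathrm{take}(k_1)$ | the same, with $k_2$ omitted |
| $\mathrm{check}(l)$ | $r(q,l)=4$ |
| $\mathrm{release}(l)$ | $r(l,q)=4$; $\ r(q,l')=5$ for every data type $l'$ |
| $\mathrm{halt}(\tau)$, $\tau\in\{+,-\}$ | $r(M_\tau,q)=4$ |

**Definition 3** *A* configuration *is a finite multiset of types with at most one control job. The* rank *of a present type $k$ is the minimum of $r(k,l)$ over the other present types $l$, or $8$ if there are none. A present type is* prescribed *if its rank is minimal and is at most $6$.*

The table shows that ranks below $8$ are distinct. Hence at most one type is prescribed.

**Definition 4** *A* run *is a sequence of configurations in which each step either adds a job of a source type or* advances *a job of the prescribed type. An advancing job changes to a successor type, or is removed if there is none. An advancing control job may also be removed.*

### 3.2 The Program

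We use the following blocks of commands, for $i=1,2$:
$$\begin{aligned}
\mathrm{inc}_i&:\ \mathrm{take}(S_i);\ \mathrm{release}(I_i),\\
\mathrm{dec}_i&:\ \mathrm{take}(N_i);\ \mathrm{release}(O_i),\\
\mathrm{zero}_i&:\ \mathrm{take}(N_i,S_3);\ \mathrm{check}(I_3);\ \mathrm{release}(I_3).
\end{aligned}$$
Each increment instruction of the machine gets a copy of $\mathrm{inc}_i$. Each conditional instruction gets a copy of $\mathrm{dec}_i$ and a copy of $\mathrm{zero}_i$, one for each branch. Each halting instruction gets a block consisting of $\mathrm{halt}(\tau)$, which has no successors.

Every occurrence of a command is a separate control type. Inside a block, its successor is the next command. The successors of the last command are the first commands of all the blocks of the instruction to which the machine jumps. Thus the control job guesses the branch of each conditional instruction.

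Finally, we add an initial copy of $\mathrm{inc}_1$, with first command $q_0$, and a command $q^*=\mathrm{take}(M)$. The last command of this initial block has the successors $q_0$ and $q^*$. The successors of $q^*$ are the first commands of the blocks of the machine's first instruction.

The arguments of a take command are never successors of its arguments. Therefore, for every data type $k$ and every type $j\ne k$,
$$r(k,j)\le6\ \Longrightarrow\ r(k,j)<r(j,k).\tag{2}$$

### 3.3 Correctness

Let $z_n$ be the configuration with $n$ jobs of type $N_1$, two jobs of type $M$, and one job of each of the types $q^*,S_1,S_2$. A run is *padded* if each of its configurations contains a control job and the types $S_1,S_2$.

**Lemma 2** *Let $n\ge1$ and $\tau\in\{+,-\}$.*

*(i) There is a padded run from $\{q_0,S_1,S_2\}$ to $z_n$ in which no messenger advances.*

*(ii) In every run from $z_n$, at most one job advances from type $M$, and $M_\tau$ is prescribed only if $\mathrm{out}(n)=\tau$.*

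*(iii) If $\mathrm{out}(n)=\tau$, then there is a padded run from $z_n$ that ends with $M_\tau$ prescribed. Its first step advances a job from $M$ to $M_\tau$, and no later step advances a messenger.*

**Proof:** Suppose that a take command starts with no successor of its arguments present. The prescribed type is then the first argument that is present, if any. Once a job of this type advances, the control type has rank $4$, and only the control job can advance. Hence a completed take command moves exactly one data job.

Under $\mathrm{check}(l)$ no data job advances, and the control job can advance only if $l$ is present. Under $\mathrm{release}(l)$ the jobs of type $l$ advance before the control job, and no other data job advances. Without a control job, nothing advances.

Now suppose that a block starts with all the locks empty.

- Completing $\mathrm{inc}_i$ adds exactly one job to $N_i$.
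- The block $\mathrm{dec}_i$ can be completed only if $N_i$ is present, and it then removes exactly one job from $N_i$.
- If $N_i$ is present, then $\mathrm{zero}_i$ moves a job to $O_i$ and is stuck forever at $\mathrm{check}(I_3)$. If $N_i$ is absent, then completing $\mathrm{zero}_i$ leaves the counters unchanged.

In each case a completed block leaves the locks empty. Moreover, a block whose condition on $N_i$ holds can be completed by a padded run, by adding a source job before each command that takes one.

Repeating the initial block $n$ times and adding two jobs of type $M$ proves (i). By induction, the blocks that are completed after $q^*$ follow the computation of the machine from $(n,0)$. The command $q^*$ is never revisited, and $M_\tau$ can be prescribed only under $\mathrm{halt}(\tau)$. This proves (ii). Guessing every branch correctly proves (iii). ■

## 4 The Network

The network has two stations, $A$ and $B$. It depends on two small rational numbers $\delta$ and $\lambda_0$, where $0<\lambda_0\le\delta^3$.

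Every class at $B$ has service rate $\delta^3$ and a number $b\ge1$ called its *level*. Its reward is $b/\delta^3$, so serving it earns at rate $b$. A typical service at $A$ is a lottery that sends the job to $B$ with a random level. The lotteries associated with the types of Sec. 3 all have the same mean, and the rules are encoded in their finer structure.

### 4.1 The Lotteries

Number the types $1,\dots,K$, and define
$$\Delta\triangleq\frac1{3K+1},\qquad \ell_j\triangleq10+3j\Delta,\qquad \eta\triangleq\frac1{200K},\qquad\theta\triangleq\frac{\Delta}{2K^2}.$$
Let $p(j,j)\triangleq1$, and let $p(j,k)\triangleq\eta\cdot r(j,k)$ for $j\ne k$.

The random level $R_k$ of type $k$ is drawn as follows. Choose $j$ uniformly from $\{1,\dots,K\}$. With probability $p(j,k)$, let $R_k=\ell_j$. Otherwise let $R_k=\ell_j\pm\Delta$, with equally likely signs. Thus $10<R_k\le11$, and the mean $m\triangleq\frac1K\sum_j\ell_j\in(10,11)$ does not depend on $k$.

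Define
$$g_k(b)\triangleq E(R_k-b)^+,\qquad g(b)\triangleq\frac1{2K}\sum_j\big[(\ell_j+\Delta-b)^++(\ell_j-\Delta-b)^+\big],$$
and let $\bar g\triangleq\frac1K\sum_jg(\ell_j)$. For a nonempty set $H$ of types, define
$$G_H(b)\triangleq1+\max_{l\in H}g_l(b),\qquad \Pi(k,H)\triangleq\sum_jp(j,k)\min_{l\in H}p(j,l).$$
Let $G_\emptyset\triangleq0$.

**Proposition 3** *If $H\ne\emptyset$, then $E\,G_H(R_k)=1+\bar g-\theta\cdot\Pi(k,H)$.*

**Proof:** The expression
$$\tfrac12\big[(\ell_j+\Delta-b)^++(\ell_j-\Delta-b)^+\big]-(\ell_j-b)^+$$
equals $\Delta/2$ at $b=\ell_j$, and vanishes if $|b-\ell_j|\ge\Delta$. Hence
$$g_l(\ell_j)=g(\ell_j)-\frac{\Delta}{2K}\,p(j,l),\qquad g_l(\ell_j\pm\Delta)=g(\ell_j\pm\Delta).$$
The function $g$ is affine on each interval $[\ell_j-\Delta,\ell_j+\Delta]$, so $E\,g(R_k)=\bar g$. Since $\Pr(R_k=\ell_j)=p(j,k)/K$, the proposition follows. ■

### 4.2 The Classes

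**Ordinary jobs.** Station $A$ has one *ordinary* class for each type, except that each messenger type has two classes, of *colors* $+$ and $-$. A messenger keeps its color. Every ordinary class at $A$ has service rate $\delta$ and reward $1$.

After service at $A$, a job of type $k$ moves to a class at $B$ of level $R_k$. This class records the job's type and color. After service at $B$, the job returns to $A$ with a uniformly chosen successor type, or leaves if there is none. There are two exceptions.

1. A control job that has a successor leaves with probability $1/2$ instead of returning to $A$.
2. With probability $\delta^3$, a job of type $M_\tau$ and color $\sigma$ that completes service at $A$ stays at $A$ and becomes an *alarm*. If $\sigma\ne\tau$, its new class is $F_{\rm mid}$. If $\sigma=\tau$, its new class is $F_{\rm lo}$ or $F_{\rm hi}$, with equal probabilities.

**Special jobs.** Station $B$ has two more classes. Class $D$ has level $10$, and its jobs leave after service. Class $Y$ has level $1$, and its jobs move to $A$ with type $q_0$. The remaining classes at $A$ are as follows.

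| Class | Rate | Reward | Next class |
|---|---|---|---|
| entry class $U$ | $\delta$ | $-1$ | $Z$, $Y$, or $D$, uniformly |
| sentinel $Z$ | $\delta$ | $a_Z$ | $Z'$ |
| $Z'$ | $2\delta$ | $-1$ | $D$ |
| alarms $F_{\rm lo},F_{\rm mid},F_{\rm hi}$ | $\delta$ | $10,\ 13,\ 16$ | $D$ |

Let $\kappa\triangleq\delta/(1+\delta)$ and $\kappa'\triangleq2\delta/(1+2\delta)$. The reward $a_Z$ is the solution of the linear equation
$$a_Z+\kappa'\big(9+\delta(m-9)\big)=1+m+\kappa a_Z+\delta^2(1+\bar g-7\eta\theta).\tag{3}$$
Thus $a_Z$ is rational, and $a_Z=1+m+O(\delta)$.

**Arrivals.** External arrivals occur at rate $\lambda_0$ to $U$, to $D$, and to each of the five classes at $A$ that have a source type.

**Proposition 4** *For sufficiently small $\delta$, and then sufficiently small $\lambda_0$, the network is open, the holding costs $c\triangleq(I-P)^{-1}a$ are rational and positive, and both loads are less than one.*

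**Proof:** A job can leave starting from any class, so the network is open. The cost $c_k$ is the expected total reward along the route of a job that starts in class $k$. At most three consecutive services on a route take place at $A$, and each has reward at least $-1$. They are followed by a service at $B$, whose reward is at least $\delta^{-3}>3$. Hence $c_k>0$. Finally, the loads are proportional to $\lambda_0$. ■

## 5 Structure of Optimal Policies

**Notation.** Let $b(x)$ be the highest level present at $B$, and let $b(x)=0$ if $B$ is empty. The constants in $O(\cdot)$ depend only on the fixed machine. In particular, they do not depend on $x$, $\delta$, or $\lambda_0$. The statements below hold for all sufficiently small $\delta$, and we fix one such value.

### 5.1 Priorities

Idling earns nothing, and every reward rate is at most $11+16\delta$. Hence $0\le V\le12$. In Eq. 1, the arrival terms are therefore $O(\delta^3)$, and the term of a class at $B$ is its level plus $O(\delta^3)$.

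For a class $k$ at $A$, let $J_k(x)\triangleq(\mu_k/\delta)(Q_k(x)-V(x))$. We obtain
$$V(x)=b(x)+\delta\max\Big\{0,\max_{k\in A:\,x_k>0}J_k(x)\Big\}+O(\delta^3).\tag{4}$$
In particular, $V(x)=b(x)+O(\delta)$. Substituting this estimate into $J_k$ gives the following values, up to $O(\delta)$.

| Class | $b(x)=0$ | $b(x)=1$ | $b(x)\ge10$ |
|---|---|---|---|
| $U$ | $8/3$ | $2$ | $-1$ |
| ordinary, of type $k$ | $1+m$ | $m$ | $1+g_k(b(x))\in[1,2]$ |
| $Z$ | $1+m$ | $1+m$ | $1+m$ |
| $Z'$ | $18$ | $16$ | $-2$ |
| alarm $F$ | $a_F+10$ | $a_F+9$ | $a_F$ |

**Definition 5** *A state $x$ is:*

- regular *if it has exactly one sentinel, at most one control job, no alarm, and no job of class $Z'$ or $Y$;*
- critical *if it has a sentinel and a job of class $F_{\rm lo}$, and $b(x)\ge10$;*
- clean *if it has no alarm and no messenger at either station.*

**Lemma 5** *Every optimal action has the following properties.*

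*(i) If $B$ is nonempty, then it serves a job of the highest level.*

*(ii) If there is exactly one alarm, then it is served if and only if the state is not critical.*

*(iii) Class $U$ is served if and only if it is the only nonempty class at $A$ and $b(x)\le1$. Every such state is clean.*

*(iv) In a regular state, $A$ serves the sentinel if $B$ is nonempty. If $B$ is empty, it serves the sentinel or an ordinary job.*

*(v) If $B$ is empty, there is no alarm, and $Z'$ is nonempty, then $A$ serves $Z'$.*

**Proof:** Levels are at least $1$, and distinct levels differ by at least $\Delta$. This proves (i). The other parts are comparisons within the columns of the table, using $11<1+m<12$. For the last claim in (iii), note that a messenger at $B$ has level greater than $10$. ■

### 5.2 The Simulation Property

When $B$ is empty, the sentinel and all the ordinary classes are tied in the table. The next lemma shows that this tie is resolved by the rules of Sec. 3.

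**Lemma 6 (simulation property)** *Let $x$ be a regular state in which $B$ is empty, and consider the configuration formed by its ordinary jobs.*

*(i) An optimal action serves the sentinel or a job of the prescribed type.*

*(ii) If at least three types are present and some type is prescribed, then every optimal action serves a job of this type.*

**Proof:** By Lemma 5(iv), we may assume that an ordinary job is present. The competing classes all have rate $\delta$, so it suffices to compare their $Q$-values.

We use two consequences of Eq. 4. First, if serving class $k$ at $A$ is optimal in a state $y$, then
$$V(y)=b(y)+\frac{\mu_k}{1+\mu_k}\big(Q_k(y)-b(y)\big)+O(\delta^3).\tag{5}$$
Second, suppose that $b(y)\ge10$, that $y$ has no sentinel and no alarm, and that $H$ is the set of types at $A$. The table gives
$$V(y)=b(y)+\delta\,G_H(b(y))+O(\delta^2).\tag{6}$$

*Serving the sentinel.* In the state $x-Z+Z'$, it is optimal to serve $Z'$, by Lemma 5(v). This leads to $x-Z+D$. Since $g_l(10)=m-10$ for every $l$, Eq. 6 gives $V(x-Z+D)=10+\delta(m-9)+O(\delta^2)$. By Eq. 5,
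$$Q_Z(x)=a_Z+\kappa'\big(9+\delta(m-9)\big)+O(\delta^3).$$

*Serving an ordinary job.* Let $k$ be its type, and let $H$ be the set of types of the other ordinary jobs. Let $y$ be the state after the job moves to $B$ with level $R$. In $y$ it is optimal to serve the sentinel, by Lemma 5(iv). Apply Eq. 5 to $y$, and Eq. 6 to $y-Z+Z'$. This gives
$$V(y)=R+\kappa a_Z+\delta^2G_H(R)+O(\delta^3).$$
The possible transition to an alarm has probability $\delta^3$. Hence, for either color,
$$Q_k(x)=1+m+\kappa a_Z+\delta^2\,E\,G_H(R_k)+O(\delta^3).$$

*Comparison.* If $H=\emptyset$, then Eq. 3 gives
$$Q_k(x)-Q_Z(x)=-\delta^2(1+\bar g-7\eta\theta)+O(\delta^3)<0.$$
Otherwise, Eq. 3 and Proposition 3 give
$$Q_k(x)-Q_Z(x)=\delta^2\theta\,\big(7\eta-\Pi(k,H)\big)+O(\delta^3).\tag{7}$$

If $H=\{k\}$, then $\Pi(k,H)\ge1$. If $H=\{j\}$ with $j\ne k$, then $\Pi(k,H)\ge\eta\,(r(k,j)+r(j,k))\ge8\eta$. In both cases the sentinel is strictly better.

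Suppose that $|H|\ge2$. The term $j=k$ of $\Pi(k,H)$ equals $\eta\cdot\mathrm{rank}(k)$. Every other term is at most $64\eta^2$, because $H$ contains a type other than $j$. Since $64K\eta<1/3$,
$$\mathrm{rank}(k)\le\Pi(k,H)/\eta\le\mathrm{rank}(k)+\tfrac13.\tag{8}$$
By Eqs. 7 and 8, the job is strictly better than the sentinel if $|H|\ge2$ and $\mathrm{rank}(k)\le6$. Otherwise it is strictly worse.

If at least three types are present, then $|H|\ge2$ for every ordinary job, and a smaller rank gives a strictly larger $Q$-value. This proves both parts in this case.

If at most two types are present, then a job of type $k$ beats the sentinel only if $H=\{k,j\}$ with $j\ne k$ and $r(k,j)\le6$. There are then at least two jobs of type $k$, so $k$ is a data type. By Eq. 2 it is prescribed, as required. ■

**Corollary 7** *Let $x$ be a regular state in which $B$ is empty. Every padded run that starts from the configuration of $x$, and in which no messenger advances, is realized by a forced path of regular states.*

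**Proof:** A step that adds a source job is an external arrival. A step that advances a job is a completion at $A$ followed by a completion at $B$. These have positive rates under every optimal action, by Lemma 6(ii) and Lemma 5(i). ■

## 6 The Symmetry Property

Once the sentinel completes service, an optimal policy need not follow the rules. The control job may then reach a wrong halting command, and messengers may become alarms. We show that these events favor neither color. The argument does not require knowing the optimal policy after such a failure.

### 6.1 A Restricted Problem

Let $\Omega$ be the set of states with at most one alarm. An action in $\Omega$ is *admissible* if it serves the alarm whenever there is one. Admissible actions keep the state in $\Omega$, because an alarm is created only by a service at $A$.

Define an operator on the bounded functions on $\Omega$ by
$$\tilde Tf(x)\triangleq\begin{cases}V(x)&\text{if $x$ is clean,}\\ \max\{T_uf(x):u\text{ admissible}\}&\text{otherwise.}\end{cases}$$
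This operator is a monotone contraction. Let $W$ be its fixed point. Since $\tilde TV\le V$, we have $W\le V$.

**Lemma 8 (symmetry property)** *If $x,x'\in\Omega$ differ only in the colors of their messengers, then $W(x)=W(x')$.*

**Proof:** Consider the bounded functions $f$ on $\Omega$ that do not depend on colors and that satisfy
$$f(y+F)=f(y+F_{\rm mid})+\kappa\,(a_F-13)\tag{9}$$
for every alarm class $F$ and every state $y$ without alarms. These functions form a nonempty closed set. It suffices to prove that $\tilde T$ maps this set to itself.

Compare the states $y+F$ and $y+F_{\rm mid}$ under the same choice at $B$. Neither state is clean, and in both the alarm is served. Its completion, at rate $\delta$, leads to the same state $y+D$. Every other transition of the uniformized chain keeps the alarm. Hence the two values of $T_uf$ differ by
$$\frac{\delta+(\Lambda-\delta)\kappa}{1+\Lambda}\,(a_F-13)=\kappa\,(a_F-13),$$
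where we used $\delta-\delta\kappa=\kappa$. Thus $\tilde Tf$ satisfies Eq. 9.

Now let $x\ne x'$ differ only in colors. Neither state is clean. Each admissible action in one state has a counterpart in the other, which serves the corresponding jobs. The two actions have the same reward rate. Their transitions agree up to colors, except for the class of a newly created alarm. This exception has no effect, because Eq. 9 implies
$$\tfrac12f(y+F_{\rm lo})+\tfrac12f(y+F_{\rm hi})=f(y+F_{\rm mid}).$$
Hence $\tilde Tf(x)=\tilde Tf(x')$. ■

### 6.2 Breaking the Tie

**Notation.** Let $x_n$ be the state in which $B$ is empty and $A$ holds one sentinel and the configuration $z_n$, with one messenger of each color. Let $y_{n,\sigma,R}$ be the state obtained when the messenger of color $\sigma$ moves to $B$ with level $R$.

**Lemma 9** *Let $y=y_{n,\sigma,R}$. If $\mathrm{out}(n)\ne\sigma$, then $V(y)=W(y)$. If $\mathrm{out}(n)=\sigma$, then $V(y)>W(y)$.*

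**Proof:** Suppose first that $\mathrm{out}(n)\ne\sigma$. Consider any trajectory from $y$ that uses optimal actions, stopped at its first clean state. We claim that it stays in $\Omega$ and contains no critical state.

We consider two periods.

1. *Before the sentinel completes service.* Class $U$ is not served, by Lemma 5(iii). Hence no new sentinel or control job appears, and every state without an alarm is regular. By Lemmas 5(iv) and 6(i), in such a state $A$ serves an ordinary job only if $B$ is empty and the job's type is prescribed. Thus the ordinary jobs move one at a time and follow a run from $z_n$. (Arrivals that occur during a move are listed after it.)

   By Lemma 2(ii), the only job that advances from $M$ is the original messenger, of color $\sigma$. It can be served in type $M_\tau$ only if $\tau=\mathrm{out}(n)\ne\sigma$. Hence at most one alarm is created, and its class is $F_{\rm mid}$. By Lemma 5(ii), $A$ serves this alarm until it becomes a job of class $D$. No state in this period is critical.

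2. *After the sentinel completes service.* A new sentinel requires a service of $U$, which takes place only in a clean state. Hence there is no sentinel, and no state is critical. By Lemma 5(ii) an alarm is always served, so the state stays in $\Omega$.

This proves the claim. Let $\Gamma$ be the set of states on all such trajectories, and let $d\triangleq\sup_\Gamma(V-W)\ge0$. In a clean state, $V=W$. In any other state $x\in\Gamma$, an optimal action $u$ is admissible, by Lemma 5(ii), and all its transitions stay in $\Gamma$. Hence
$$V(x)-W(x)\le T_uV(x)-T_uW(x)\le\beta d.$$
It follows that $d=0$.

Now suppose that $\mathrm{out}(n)=\sigma$. We construct a forced path from $y$. The messenger returns from $B$ with type $M_\sigma$. By Lemma 2(iii) and Coro. 7, the path continues to a state in which $M_\sigma$ is prescribed. By Lemma 6(ii), the messenger is then served, and it becomes $F_{\rm lo}$ with positive probability. Finally, a job of class $D$ arrives.

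The last state of this path is critical. All its states lie in $\Omega$. None of them is clean, because the other messenger is still waiting.

Assume, for the sake of contradiction, that $V(y)=W(y)$. Let $x\in\Omega$ be any state that is not clean and satisfies $V(x)=W(x)$. Let $u$ be an admissible action that attains $W(x)$. Then
$$V(x)=T_uW(x)\le T_uV(x)\le V(x).$$
Thus $u$ is optimal in $x$, and $V=W$ in every state to which $u$ leads with positive rate. By induction along the forced path, some admissible action is optimal in its last state. This contradicts Lemma 5(ii). ■

**Theorem 10** *For every $n\ge1$, there is a forced path from the empty state to $x_n$. If $\mathrm{out}(n)=\sigma\in\{+,-\}$, then the unique optimal action in $x_n$ serves the messenger of color $\sigma$. If $\mathrm{out}(n)=\bot$, then serving either messenger is optimal.*

**Proof:** Starting from the empty state, a job of class $U$ arrives and becomes $Y$. A second job of class $U$ arrives and becomes $Z$. Both services are forced, by Lemma 5(iii). Jobs of types $S_1$ and $S_2$ arrive, and then the job of class $Y$ completes service and gets type $q_0$. By Lemma 2(i) and Coro. 7, the path extends to $x_n$.

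In $x_n$ the prescribed type is $M$. By Lemma 6(ii), every optimal action serves one of the two messengers. The $Q$-value of color $+$ minus that of color $-$ equals
$$E\big[V(y_{n,+,R_M})-V(y_{n,-,R_M})\big].$$
By Lemma 8, this expression does not change if $V$ is replaced by $V-W$. By Lemma 9, it is positive if $\mathrm{out}(n)=+$, negative if $\mathrm{out}(n)=-$, and zero if $\mathrm{out}(n)=\bot$. ■

## 7 Noncomputability

### 7.1 Proof of Theorem 1

By Proposition 4, the network has the required form. Let $\pi$ be an optimal policy. By Theorem 10, $\pi$ reaches every state $x_n$ with positive probability, so it uses an optimal action there.

Let $f(e)=0$ if $\pi$ serves the messenger of color $+$ in $x_{2^e}$, and let $f(e)=1$ otherwise. By Theorem 10, $f$ is a separator. Since $f$ is computable from $\pi$, the policy $\pi$ is not computable. ■

Randomization and memory do not help. In the uniformized MDP, the path to $x_n$ can be computed from $n$, and the optimal action is unique at each step before $x_n$. After this history, an optimal policy serves color $+$ with probability $1$ if $\mathrm{out}(n)=+$, and with probability $0$ if $\mathrm{out}(n)=-$. Approximating this probability within $1/3$ again yields a separator.

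### 7.2 Consequences

In every network with rational parameters, $V(x)$ can be approximated to any precision. Indeed, $t$ steps of value iteration at $x$ involve finitely many states, and the error is at most $\beta^t\max_u|w(u)|$. This gives upper bounds that match Theorem 10.

**Corollary 11** *In the network of Sec. 4, the set of pairs $(x,u)$ such that $u$ is optimal in $x$ is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem.*

**Proof:** If $u$ is not optimal, then the strict inequality $T_uV(x)<V(x)$ is eventually detected by approximation. Conversely, serving color $+$ in $x_{2^e}$ fails to be optimal if and only if $\varphi_e(e)=1$. The set of such $e$ is complete among the computably enumerable sets. ■

**Corollary 12** *The following conditions on an oracle are equivalent.*

*(i) It computes an optimal policy of the network of Sec. 4.*

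*(ii) It computes a separator.*

*(iii) It computes an optimal policy of every network of Sec. 2.1 with rational parameters, uniformly in the network.*

**Proof:** The proof of Theorem 1 shows that (i) implies (ii), and clearly (iii) implies (i).

Assume (ii), and let $f$ be the separator. Given a network, a state $x$, and actions $u_0,u_1$, construct a program $e$ that approximates $T_{u_0}V(x)$ and $T_{u_1}V(x)$. The program outputs $i$ if it detects that $u_i$ is strictly better. The action $u_{f(e)}$ is at least as good as the other action, whether or not the program halts. Finitely many such comparisons find an optimal action in $x$. ■

The oracles in Coro. 12 are known as the PA degrees [6].

The last corollary concerns the usual way of applying finite-state algorithms to queues. The *$h$-truncation* of a network is the finite MDP in which external arrivals are lost whenever $h$ jobs are present.

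**Corollary 13** *For the network of Sec. 4, there is no computable function $h(x)\ge\sum_kx_k$ with the following property: whenever the optimal action in $x$ is unique, it is also the unique optimal action in $x$ for the $h(x)$-truncation.*

**Proof:** Each truncation can be solved exactly by linear programming. Solving it for $x=x_{2^e}$ would compute a separator, by Theorem 10. ■

## 8 Discussion

We showed that a second station changes the discounted scheduling problem from one that is solved by a priority list to one that may have no computable solution.

The algorithm of [18] assumes a uniqueness property, which is obtained there by perturbing the costs. With infinite buffers, uniqueness has a more basic role. If the optimal action is unique in every state, then value iteration eventually identifies it, and the optimal policy is computable. Theorem 1 therefore requires exact ties, which Lemma 8 supplies. Coro. 13 shows that the difficulty persists in states that have no tie.

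For every $\varepsilon>0$, value iteration gives a computable $\varepsilon$-optimal policy, so our results concern exact optimality only. We also make no claim about comparing the optimal cost with a given rational number.

The number of classes is a large constant, and the estimates of Sec. 5 require service rates that are small relative to $\alpha$. These estimates fail as the discount rate tends to zero with the other rates fixed. We do not know whether Theorem 1 holds in the expected average cost model.

## A From Holding Costs to Rewards

The transformation used in Sec. 2.2 is classical [5, 16]. We include it for completeness.

Let $f(x)\triangleq c\cdot x$. An arrival to class $k$ increases $f$ by $c_k$. A service completion of class $k$ decreases $f$ by $a_k=c_k-\sum_lP_{kl}c_l$ in expectation. Hence
$$L_uf=c\cdot\lambda-w(u).$$
The number of jobs at time $t$ is at most the initial number plus a Poisson variable whose mean is linear in $t$. Therefore $e^{-t}E^\pi_xf(X_t)\to0$, and Dynkin's formula gives
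$$C_x(\pi)=c\cdot x+c\cdot\lambda-E^\pi_x\int_0^\infty e^{-t}\,w(u_t)\,dt.$$
The first two terms do not depend on the policy, so the two problems have the same optimal policies. ■
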